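# On the Approximate Solvability of Generalized Variational Inequalities with Relaxed Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

Let $f$, $S$, $T$ be Lipschitz operators on an infinite-dimensional real Hilbert space that are, respectively, strongly monotone, relaxed Lipschitz, and relaxed monotone, and suppose that $(T-S)f^{-1}$ is strongly monotone. We prove that the inequality $\langle Sx-Tx,v-f(x)\rangle\ge0$ has approximate solutions on every nonempty bounded closed convex set if and only if it has an exact solution on every nonempty finite set, and if and only if a Frobenius integrability condition holds. No differentiability is assumed.

## 1. INTRODUCTION

A variational inequality with a continuous operator has a solution on a nonempty bounded closed convex subset of a Hilbert space if the set is compact or the operator is monotone [6]. Without such assumptions solutions can disappear, even for an affine operator on a ball [5]. Ernst and Théra [4] proved that a bounded linear operator gives solutions for all such sets and all right-hand sides exactly when it is pseudomonotone in the sense of Brezis. Approximate solutions are more persistent: a Lipschitz gradient always has them, by variational principles such as Stegall's [16]. In the other direction, Lin and Sternfeld [11] constructed a Lipschitz self-map without approximate fixed points on every noncompact closed convex set. Their theorem designs an operator for a given set, and does not decide what happens for a prescribed operator.

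Verma [17] formulated two generalized variational inequality (GVI) problems for relaxed operators and studied the second by a contraction argument. The first, problem (1) below, was left untreated. Its sign is opposite to the monotone one. For $f=I$, $S=-I$, $T=0$, it is the first-order condition for a farthest point, which need not exist, although it does after a suitable arbitrarily small perturbation [3].

We ask for which operators this problem has approximate solutions on all bounded closed convex sets. We give a complete answer when the space is infinite-dimensional, the operators are Lipschitz, and $(T-S)f^{-1}$ is strongly monotone. For $f=I$, the last assumption follows from the condition $c<k$ of [17]. The criterion is the integrability of a field of hyperplanes, which is weaker than the existence of a potential. When it holds, a projection algorithm produces approximate solutions with every step size. Unlike [4], the result concerns nonlinear operators, and its negative half excludes even approximate solutions. The main difficulty is that linearization is unavailable: a Lipschitz operator, such as $y\mapsto\sin y$ on $L^2(0,1)$, may be nowhere Fréchet differentiable.

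Several ideas are borrowed. The relation between integrability and the absence of cycles is classical in consumer theory [7, 8]; see also [2], and see [15] for the Lipschitz Frobenius theorem. Pushing a solution along an infinite ray goes back to Klee [9]. Our substitute for linearization combines almost maximal derivatives, as used by Preiss and Lindenstrauss [12, 14], the Ramsey argument of Brunel and Sucheston [1], and Milman's use of concentration of measure [13].

## 2. PRELIMINARIES

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $P_K$ is the projection onto a closed convex set $K$. All constraint sets are nonempty.

Given $f,S,T\colon H\to H$ and $K\subset H$, the GVI problem asks for $x\in H$ with $f(x)\in K$ and
$$\langle Sx-Tx,\,v-f(x)\rangle\ge0\qquad\text{for all }v\in K.\tag{1}$$

DEFINITION 2.1. The operators $f$, $S$, $T$ are *strongly monotone*, *relaxed Lipschitz*, and *relaxed monotone*, with constants $r>0$, $k\ge0$, $c>0$, if for all $u,v\in H$, respectively,
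$$\begin{aligned}
\langle fu-fv,u-v\rangle&\ge r\|u-v\|^2,\\
\langle Su-Sv,u-v\rangle&\le-k\|u-v\|^2,\\
\langle Tu-Tv,u-v\rangle&\ge-c\|u-v\|^2.
\end{aligned}$$

We assume these properties, and that $f,S,T$ are Lipschitz with constants $s,m,d$. In [17], $S$ and $T$ are written as multivalued, but the Lipschitz condition there, taken at $u=v$, makes them single-valued. The map $f$ is a bijection with Lipschitz inverse [18], so
$$A=(T-S)\circ f^{-1}$$
is a Lipschitz operator on $H$.

DEFINITION 2.2. For $y=f(x)\in K$, put
$$\operatorname{gap}_K(x)=\sup_{v\in K}\langle Sx-Tx,f(x)-v\rangle=\sup_{v\in K}\langle Ay,v-y\rangle .$$
The gap is nonnegative and vanishes exactly at the solutions of (1). Problem (1) is *approximately solvable* on $K$ if the infimum of the gap is zero.

For a finite-dimensional subspace $F$, let $D_F(y)$ be the derivative at $0$ of the map $F\ni v\mapsto P_FA(y+v)$, when it exists, extended by zero on $F^\perp$. By Rademacher's theorem it exists almost everywhere on each translate of $F$.

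DEFINITION 2.3. The operator $A$ is *integrable* if $D_F(y)$ is symmetric whenever $Ay\ne0$, $F$ is a two-dimensional subspace orthogonal to $Ay$, and $D_F(y)$ exists.

This is the Frobenius condition for the differential form $\langle Ay,dy\rangle$.

## 3. GENERALIZED VARIATIONAL INEQUALITIES

We begin with six lemmas. The first concerns the constants, and the second treats integrable operators. The next two construct a model problem without approximate solutions, and the last two allow us to embed it in any nonintegrable problem.

LEMMA 3.1. *The operator $A$ is strongly monotone if*
$$c<k\qquad\text{and}\qquad\Big(\frac rs\Big)^2+\Big(\frac{k-c}{m+d}\Big)^2>1.\tag{2}$$
*For $f=I$, it suffices that $c<k$.*

*Proof.* For $u\ne v$, the vectors $a=fu-fv$ and $b=(T-S)u-(T-S)v$ make angles at most $\arccos(r/s)$ and $\arccos((k-c)/(m+d))$ with $u-v$. By (2), the sum $\theta$ of these bounds is less than $\pi/2$. Hence $\langle a,b\rangle\ge\|a\|\|b\|\cos\theta\ge s^{-1}(k-c)\|a\|^2\cos\theta$. ∎

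From now on $A$ is assumed strongly monotone, and the letters $r,s,k,m,c,d$ are free for other uses in the proofs. After multiplication by a positive constant, $A$ is $1$-Lipschitz and $\mu$-strongly monotone, with $0<\mu\le1$. Let $y^*$ be its unique zero.

LEMMA 3.2. *If $A$ is integrable, there is a constant $C$, depending only on $\mu$, such that*
$$\sum_{i=0}^{n-1}\langle Ay_i,y_{i+1}-y_i\rangle\le C\|y_n-y^*\|^2$$
*whenever all terms of the sum are nonnegative.*

*Proof.* Translate so that $y^*=0$. Let $F$ be the span of the $y_i$, and let $e\perp F$ be a unit vector. For $w\in F$ with $\|w\|<3$ and $\sigma\in\mathbb R$, put
$$\theta(w)=w+(1-\|w\|^2)e,\qquad y=\exp(\sigma)\theta(w).$$
This is a local diffeomorphism into $(F\oplus\mathbb Re)\setminus\{0\}$, and $\|\theta\|^2\ge3/4$. In these coordinates,
$$\langle Ay,dy\rangle=\langle Ay,y\rangle\big(d\sigma-\langle\omega,dw\rangle\big),\qquad \omega(w,\sigma)=-\frac{\theta'(w)^*Ay}{\langle Ay,\theta(w)\rangle}.\tag{3}$$
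The vector $\exp(-\sigma)Ay$ is bounded and Lipschitz in $(w,\sigma)$, and its inner product with $\theta$ is at least $3\mu/4$. Thus $\omega$ is bounded and Lipschitz, with constants depending only on $\mu$. By integrability, the exterior derivative of the form (3) vanishes on its kernel almost everywhere. That is,
$$R_{ij}:=\partial_j\omega_i+\omega_j\partial_\sigma\omega_i-\partial_i\omega_j-\omega_i\partial_\sigma\omega_j=0\quad\text{a.e.}$$

For $\|w\|<2$, let $\Sigma(w,\tau)$ be the value at $s=1$ of the solution of
$$\partial_s\sigma=\langle\omega(sw,\sigma),w\rangle,\qquad\sigma(0)=\tau.$$
We claim that $\Sigma$ is $C^1$ in $w$, with
$$\nabla_w\Sigma=\omega(w,\Sigma).\tag{4}$$
Mollify $\omega$ at scale $\varepsilon$. The expressions $R_{ij}$ for the mollified field are uniformly $O(\varepsilon)$, because $\omega$ is Lipschitz and $\partial_\sigma\omega$ is bounded. For the mollified equation, $Z_j=\partial\sigma/\partial w_j-s\,\omega_j(sw,\sigma)$ satisfies
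$$\partial_sZ_j=\langle\partial_\sigma\omega,w\rangle Z_j+s\sum_iw_iR_{ij},\qquad Z_j(0)=0.$$
Hence $Z_j=O(\varepsilon)$, and (4) follows by uniform convergence.

The bounds on $\omega$ and Gronwall's inequality give $C_1=C_1(\mu)$ such that $|\Sigma-\tau|\le C_1$ and the difference quotients of $\Sigma$ in $\tau$ lie in $[1/C_1,C_1]$. For $0\ne y\in F$, define $u(y)$ by $\Sigma(y/\|y\|,u(y))=\log\|y\|$. Put $U=\exp(2u)$ and $U(0)=0$. Then $U$ is locally Lipschitz off $0$, and
$$\exp(-2C_1)\|y\|^2\le U(y)\le\exp(2C_1)\|y\|^2.$$

Suppose $y_{i+1}\ne y_i$, and let $y(s)=y_i+s(y_{i+1}-y_i)$. For $s>0$, strong monotonicity gives $\langle Ay(s),\dot y\rangle>\langle Ay_i,\dot y\rangle\ge0$, so $y(s)\ne0$. By (3) and (4), almost everywhere on the segment,
$$\dot u\ge\frac{\dot\sigma-\langle\omega,\dot w\rangle}{C_1}=\frac{\langle Ay,\dot y\rangle}{C_1\langle Ay,y\rangle}\ge\frac{\langle Ay_i,\dot y\rangle}{C_1\|y\|^2}.$$
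Therefore $U(y_{i+1})-U(y_i)\ge2C_1^{-1}\exp(-2C_1)\langle Ay_i,y_{i+1}-y_i\rangle$. Sum over $i$. ∎

For the model problem, let $\mathbf s_1,\mathbf s_2,\dots$ be the standard basis of $\ell^2$, let $\mathbf s_0=0$, and put
$$\Delta=\operatorname{conv}\{\mathbf s_i:i\ge0\},\qquad\Lambda=\bigcup_{i\ge0}[\mathbf s_i,\mathbf s_{i+1}],$$
$$Q=\{q=(\xi,\zeta,z)\in\mathbb R^2\times\Delta:\ \xi\le2,\ |\zeta-1|+\|z\|\le2(\xi+3)\}.$$
The set $Q$ is bounded and convex. It contains $o=(-3,1,0)$, and $\|q-o\|\le3(\xi+3)$ on $Q$.

LEMMA 3.3. *There are a set $\Gamma\subset Q\cap\{\xi\le1\}$ containing $o$ and a bounded function $\Psi$ on $Q$ with the following properties. The function $\Psi+C\|q\|^2$ is convex for some $C$. For every $M>0$ there are $\eta,d_0>0$ such that each $q\in Q$ with $d(q):=\operatorname{dist}(q,\Gamma)\le d_0$ admits $q'=(\xi,\zeta',z')\in Q$ with $z'\in\Lambda$ and*
$$\Psi(q)-\Psi(q')\ge M\|q-q'\|^2+\tfrac12\eta\,d(q)^2.\tag{5}$$

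*Proof.* Take a smooth nondecreasing $\beta\colon[0,2\pi]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\pi,2\pi]$. Define $\gamma(\vartheta)=0$ for $\vartheta\le0$, and
$$\gamma(2\pi i+\vartheta)=(1-\beta(\vartheta))\mathbf s_i+\beta(\vartheta)\mathbf s_{i+1}\qquad(i\ge0,\ 0\le\vartheta\le2\pi).$$
This is a smooth curve in $\Lambda$ with bounded derivatives. Moreover,
$$\|\gamma(\vartheta+2\pi j)-\gamma(\vartheta)\|\ge\tfrac13\qquad(\vartheta>-\pi/2,\ j=1,2,\dots).\tag{6}$$
Indeed, for $\vartheta<0$ the difference is $\mathbf s_j$. Otherwise it has one coordinate equal to a value $b$ of $\beta$ and another at least $1-2b$.

For $\varrho>0$ and $\vartheta>-\pi/2$, write $(\xi,\zeta)=(\varrho\sin\vartheta,\varrho\cos\vartheta)$. Let $\hat\xi=\xi$ if $\vartheta\ge0$, and $\hat\xi=0$ otherwise. Locally, $\hat\xi$ is one of the functions $0$, $\xi$, $\max(\xi,0)$. Put
$$h=\tfrac13\zeta^3+(\hat\xi^2-1)\zeta,\qquad\kappa=\partial_\zeta h=\zeta^2+\hat\xi^2-1,\qquad\nu=\big(\kappa^2+\|z-\gamma(\vartheta)\|^2\big)^{1/2}.$$
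Let $\Omega\subset\mathbb R^2\times\ell^2$ consist of the points with $\xi>-4$ that have such a representation with $\nu<1/6$. By (6) the representation is unique, so $h,\kappa,\gamma,\nu$ are functions on $\Omega$.

On $\Omega$ the coordinates are bounded, $\varrho^2>5/6$, and $\vartheta$ stays away from $-\pi/2$. Thus the angle of each point of $\Omega$ continues smoothly to a ball of fixed radius about that point. On these balls $h$, $\kappa$, and $z-\gamma$ have bounded Lipschitz derivatives, with uniform constants. In particular, $\Omega$ is open, and $\{\nu\le1/7\}$ is at positive distance from $\{\xi>-4\}\setminus\Omega$.

Let $\chi$ be a smooth function of $\nu^2$ that equals $1$ for $\nu\le1/8$ and $0$ for $\nu\ge1/7$. Extended by zero, $\chi h$ and $\chi\cdot(z-\gamma)$ are bounded and have Lipschitz derivatives on $\{\xi>-4\}$. Define
$$\Psi=\chi h+\|\chi\cdot(z-\gamma)\|,\qquad\Gamma=\{q\in\Omega:\nu=0,\ \xi\ge-3\}.$$
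Writing the norm as a supremum of linear functionals shows that $\Psi+C\|q\|^2$ is convex for some $C$. The set $\Gamma$ is the segment from $o$ to $(0,1,0)$, followed by an infinite helix over the unit circle. It lies in $Q\cap\{\xi\le1\}$.

If $q\in Q$ and $d(q)$ is small, then $q\in\Omega$ and
$$d(q)\le\nu(q)\le C'd(q).$$
The upper bound follows from the uniform estimates. For the lower bound, replace $z$ by $\gamma(\vartheta)$, and replace $\varrho$ by $1$ if $\vartheta\ge0$, or $\zeta$ by $1$ if $\vartheta<0$.

For small $\eta$, put $\zeta'=\zeta-\eta\kappa$ and $z'=\gamma(\vartheta')$, where $\vartheta'$ is the continued angle of $(\xi,\zeta')$. If $\vartheta<0$, then $z'=0$ and $|\zeta'-1|\le|\zeta-1|$. If $\vartheta\ge0$, then $|\xi|\le1.1$ and $|\zeta'|\le1.5$. In both cases $q'\in Q$. When $d(q)$ is small, $\chi=1$ at $q$ and $q'$. With $l=\|z-\gamma(\vartheta)\|$, we then have
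$$\Psi(q)-\Psi(q')\ge l+\eta\kappa^2-2\eta^2\kappa^2,\qquad\|q-q'\|\le l+C''\eta|\kappa|.$$
For $\eta$ and $d_0$ small enough in terms of $M$, it follows that
$$\Psi(q)-\Psi(q')-M\|q-q'\|^2\ge\tfrac12(l+\eta\kappa^2)\ge\tfrac12\eta\nu^2.$$
This proves (5). ∎

We now add one real coordinate and write $\mathbf x=(p,q)=(p,\xi,\zeta,z)$.

LEMMA 3.4. *Given $\lambda_0>0$, there are $p_0,\delta>0$ and a bounded function $\Theta$ on $X=[-p_0,p_0]\times Q$ such that $\Theta+\frac\mu2\|\mathbf x\|^2$ is convex and the following holds. For every $\lambda\ge\lambda_0$ and $\mathbf x\in X$, there is $\mathbf x'\in X$ with $z'\in\Lambda\cup\{z\}$ and*
$$\Theta(\mathbf x)-\Theta(\mathbf x')-\|\mathbf x-\mathbf x'\|^2+\lambda p(\xi-\xi')\ge\delta.\tag{7}$$

*Proof.* Choose $\alpha>0$ so that $\alpha\Psi+\frac\mu4\|q\|^2$ is convex. Apply Lemma 3.3 with $M=1/\alpha$, taking $d_0\le1/2$, and put
$$\delta_1=\alpha\eta d_0^2/32,\qquad g(q)=d(q)^2-d_0^2/4.$$
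Choose $p_0>1$ so that
$$\lambda_0(p_0-1)d_0/3\ge2\alpha\sup|\Psi|+(\operatorname{diam}Q)^2+\delta_1,\tag{8}$$
and set
$$\Theta(p,q)=\alpha\Psi(q)-\beta(p+p_0)g(q),$$
where $0<\beta\le1$ is a constant. Since $p+p_0\ge0$, the function $-(p+p_0)g$ is a supremum, indexed by $\Gamma$, of cubic polynomials with uniformly bounded Hessians on $X$. We can therefore fix $\beta$ so small that $\Theta+\frac\mu2\|\mathbf x\|^2$ is convex and $|\beta(p+p_0)g|\le\delta_1/4$.

If $d_0/4\le d(q)\le d_0$, take $\mathbf x'=(p,q')$ with $q'$ from Lemma 3.3. The left side of (7) is at least $\delta_1/2$.

Otherwise $|g(q)|\ge d_0^2/8$. Put $s=\beta d_0^2/16$ and $p'=p+s\operatorname{sgn}g(q)$. If $|p'|\le p_0$, take $\mathbf x'=(p',q)$. The left side of (7) is then $\beta|g|s-s^2\ge s^2$.

Two cases remain.

* If $d(q)>d_0$ and $p>p_0-1$, take $\mathbf x'=(p,o)$. Then $\xi-\xi'\ge\|q-o\|/3\ge d_0/3$.
* If $d(q)<d_0/4$ and $p<1-p_0$, take $\mathbf x'=(p,2,1,0)$. Then $\xi'-\xi\ge7/8\ge d_0/3$.

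In both cases (8) shows that the left side of (7) is at least $\delta_1/2$. Take $\delta=\min(\delta_1/2,s^2)$. ∎

Call a map $B\colon H\to H$ *$(N,\varepsilon)$-spreading* along an orthonormal sequence $(e_j)$ if, for all $a,b\in\mathbb R^N$ of norm at most $2$, the numbers
$$\Big\langle B\Big(\sum_{k=1}^Na_ke_{j_k}\Big),\sum_{k=1}^Nb_ke_{j_k}\Big\rangle,\qquad j_1<\dots<j_N,$$
differ from one another by at most $\varepsilon$. The property passes to smaller $N$.

Suppose integrability fails at $\bar y$. Then $A\bar y\ne0$, and there are orthonormal $u_1,u_2\perp A\bar y$ such that, with
$$\operatorname{curl}D=\langle Du_1,u_2\rangle-\langle Du_2,u_1\rangle,$$
the derivative at $\bar y$ along their span has curl $3\omega_0>0$. Fix a five-dimensional subspace $E_0\perp A\bar y$ containing $u_1,u_2$.

LEMMA 3.5. *In this situation, let $N\ge1$, $R\ge2$, and $\varepsilon>0$. There are a point $y_1$ with $\|y_1-\bar y\|<\varepsilon$, a number $0<\rho<\varepsilon$, an orthonormal sequence $(e_j)$ orthogonal to $E_0$ and $A\bar y$, and a linear operator $L$ on $E_0$ with*
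$$\|L\|\le1,\qquad\langle Lu,u\rangle\ge\mu\|u\|^2,\qquad\operatorname{curl}L\ge\omega_0,$$
*such that $Bv=\rho^{-1}(A(y_1+\rho v)-Ay_1)$ is $(N,\varepsilon)$-spreading along $(e_j)$ and*
$$|\langle B(u+v),u'+v'\rangle-\langle Lu,u'\rangle-\langle Bv,v'\rangle|\le\varepsilon\tag{9}$$
*whenever $u,u'\in E_0$, the vectors $v,v'$ lie in the span of the same $N$ of the $e_j$, and all four vectors have norm at most $R$.*

*Proof.* Write $P_0=P_{E_0}$ and, using the Hilbert–Schmidt norm, put
$$|D|_*^2=\|P_0D\|_{HS}^2+\|DP_0\|_{HS}^2.$$
This is at most $10$ when $\|D\|\le1$. Let $\mathcal B$ be the closed ball of radius $2R$ in $G=E_0\oplus\mathbb R^N$, and let $\varepsilon'=\varepsilon/(6R)$.

*Step 1: a compactness statement.* There is $\eta\in(0,1)$ with the following property. Let $b\colon\mathcal B\to G$ be $1$-Lipschitz with $b(0)=0$, and let $L=P_0LP_0$ have norm at most $1$. If the mean of $|b'-L|_*^2$ over $\mathcal B$ is at most $2\eta$, then
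$$\|b(u+v)-Lu-(I-P_0)b(v)\|\le\varepsilon'\qquad(u\in E_0,\ v\in\mathbb R^N,\ u+v\in\mathcal B).\tag{10}$$
Otherwise, take counterexamples with $\eta\to0$ and pass to a uniform limit by the Arzelà–Ascoli theorem. The limit satisfies $P_0(b'-L)=0=(b'-L)P_0$ in the sense of distributions. Hence $P_0b(v)=0$ and $b(u+v)=b(v)+Lu$, a contradiction.

*Step 2: an almost maximal derivative.* Let $\mathcal D$ be the set of all derivatives $D_F(y)$ with $F\supset E_0$ finite-dimensional and $\|y-\bar y\|<\varepsilon$.

Some member of $\mathcal D$ has curl at least $2\omega_0$. Indeed, the circulation of $A$ around a small square at $\bar y$, parallel to $u_1,u_2$, exceeds $2\omega_0$ times its area. The same holds for nearby parallel squares in $\bar y+E_0$. The theorems of Rademacher, Fubini, and Green now give the assertion with $F=E_0$.

Consequently $\mathcal F(D)=|D|_*^2+(11/\omega_0)\operatorname{curl}D$ has a finite supremum on $\mathcal D$ that is at least $22$. Choose $D_0=D_E(y_0)\in\mathcal D$ whose value is within $\eta$ of the supremum. Then $\operatorname{curl}D_0\ge\omega_0$, so $L=P_0D_0P_0$ has the stated properties. Expanding $\mathcal F$ at $D_0$ gives
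$$|D-D_0|_*^2\le\eta-\ell(D-D_0)\qquad(D\in\mathcal D),\tag{11}$$
where
$$\ell(Z)=2\langle P_0D_0+D_0P_0,Z\rangle_{HS}+(11/\omega_0)\operatorname{curl}Z.$$
The linear functional $\ell(Z)$ depends only on $P_EZP_E$.

*Step 3: averaging over a large cube.* Fix orthonormal coordinates in $E$. Choose $R_1$ so large that $|\ell|\le\eta$ on all matrices on $E$ with entries of modulus at most $(1+2R)/R_1$. Let $\mathcal Q=[-R_1,R_1]^{\dim E}\subset E$, and put $B_0v=\rho^{-1}(A(y_0+\rho v)-Ay_0)$. Choose $\rho<\varepsilon$ so small that
$$\|P_EB_0y-D_0y\|\le1,\qquad\|y_0+\rho(y+v)-\bar y\|<\varepsilon\qquad(y\in\mathcal Q,\ \|v\|\le2R).$$
For each $v\in H$ with $\|v\|\le2R$, the map $y\mapsto P_EB_0(y+v)-D_0y$ is bounded by $1+2R$ on $\mathcal Q$. Integration along coordinate lines shows that the entries of its mean Jacobian have modulus at most $(1+2R)/R_1$. So $\ell$ of this Jacobian has mean of modulus at most $\eta$.

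*Step 4: stabilization.* Take any orthonormal sequence $(e_j)$ orthogonal to $E$ and $A\bar y$. For $J=\{j_1<\dots<j_N\}$, let $\iota_J\colon G\to H$ be the linear isometry that fixes $E_0$ and sends the basis of $\mathbb R^N$ to $e_{j_1},\dots,e_{j_N}$. The maps
$$b_J(y,v)=\iota_J^*\big(B_0(y+\iota_Jv)-B_0y\big)$$
are uniformly bounded and uniformly Lipschitz on the compact set $\mathcal Q\times\mathcal B$. They therefore fall into finitely many classes of uniform diameter at most $\varepsilon'$. By Ramsey's theorem, after passing to a subsequence of $(e_j)$, all of them lie in one class.

*Step 5: the base point.* Take $J=\{1,\dots,N\}$ and $F=E+\operatorname{span}(e_1,\dots,e_N)$. The linear map $(y,v)\mapsto y+\iota_Jv$ sends $E\times G$ onto $F$. Hence $D=D_F(y_0+\rho(y+\iota_Jv))$ exists and belongs to $\mathcal D$ for almost every $(y,v)\in\mathcal Q\times\mathcal B$. By (11) and Step 3, the mean of $|D-D_0|_*^2$ over this product is at most $2\eta$.

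Fix $y$ for which $D$ exists for almost every $v$ and the mean over $v$ is at most $2\eta$. The map $b=b_J(y,\cdot)$ satisfies $b'-L=\iota_J^*(D-D_0)\iota_J$, so (10) holds for it. By Step 4, (10) holds with $3\varepsilon'$ for every index set $J$. With $y_1=y_0+\rho y$, this gives (9). Step 4 also gives the spreading property. ∎

Lemma 3.5 says little about the term $\langle Bv,v'\rangle$. The next lemma makes $B$ behave like a gradient along one infinite polygonal ray, which is all that Lemma 3.4 requires.

LEMMA 3.6. *For every $\varepsilon\in(0,1)$ there is $n$ with the following property. Let $B$ be $1$-Lipschitz, $\mu$-strongly monotone, and $(2n+1,\varepsilon)$-spreading along $(e_j)$, with $B0=0$. Then there are vectors $w_1,w_2,\dots$ of norm at most $2$, each in the span of $n$ of the $e_j$, and a $C^1$ function $\phi$ on $\ell^2$ such that $0\le\phi\le\frac12\|z\|^2$, the function $\phi-\frac\mu2\|z\|^2$ is convex, and, with $Wz=\sum z_iw_i$,*
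$$|\langle w_i,w_j\rangle-\delta_{ij}|\le\varepsilon,\qquad|\langle BWz,w_j\rangle-\partial_j\phi(z)|\le5\varepsilon\qquad(i,j\ge1,\ z\in\Lambda).\tag{12}$$

*Proof.* Let $g_{ik}$, for $1\le i\le3n$ and $1\le k\le n$, be independent centered Gaussian variables of variance $1/n$. Extend them periodically in $i$, and put
$$w_i=\sum_{k=1}^ng_{ik}e_{i+k},\qquad a(s)=\mathbb E\langle B(sw_1),w_1\rangle,\qquad\phi(z)=\int_0^{\|z\|}a(s)\,ds.$$
We have $a(0)=0$, and the difference quotients of $a$ lie in $[\mu,1]$. Thus $\phi$ has the stated properties, and $\nabla\phi(z)=a(\|z\|)z/\|z\|$ is Lipschitz with an absolute constant. All estimates below are uniform in $B$.

Consider $z=\alpha\mathbf s_i+\beta\mathbf s_{i+1}\neq0$, where $i\ge1$, $\alpha,\beta\ge0$, and $\alpha+\beta\le1$. These points cover $\Lambda\setminus\{0\}$. First suppose $|j-i|\le n$. We claim that, for large $n$,
$$|\mathbb E\langle BWz,w_j\rangle-\partial_j\phi(z)|\le2\varepsilon.\tag{13}$$
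If $j\notin\{i,i+1\}$, both terms vanish, since $w_j$ is independent of $Wz$.

If $j\in\{i,i+1\}$, move the last coefficient of $w_{i+1}$ from $e_{i+n+1}$ to $e_{i+1}$. This changes the expectation by $O(n^{-1/2})$ and turns $w_{i+1}$ into an independent copy $\tilde w$ of $w_i$. With $s=\|z\|$, the vectors $(\alpha w_i+\beta\tilde w)/s$ and $(-\beta w_i+\alpha\tilde w)/s$ are again independent copies of $w_i$. The modified expectation is therefore
$$(z_j/s)\,\mathbb E\langle B(sw_i),w_i\rangle .$$
By spreading, the last expectation differs from $a(s)$ by at most $\varepsilon+o(1)$, where $o(1)$ accounts for the event $\|w_i\|>2$. This proves (13).

We use Gaussian concentration [10]: a $C$-Lipschitz function of independent centered Gaussians of variance $1/n$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-n\varepsilon^2/(2C^2))$. Project the at most three vectors involved in $\langle BWz,w_j\rangle$ or $\langle w_i,w_j\rangle$ onto the ball of radius $2$. This makes the expression Lipschitz with an absolute constant, changes it with exponentially small probability, and changes its mean by $o(1)$. So each expression is within $\varepsilon$ of its mean, except with probability exponentially small in $n$.

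There are $O(n^2)$ pairs with $|i-j|\le n$ and $\min(i,j)\le3n$. Take a union bound over these pairs and over a sufficiently fine net of values $(\alpha,\beta)$, whose size depends only on $\varepsilon$. For large $n$, some realization has $\|w_i\|\le2$ for all $i$ and satisfies (12) for these pairs, with $4\varepsilon$ in place of $5\varepsilon$. Periodicity and spreading then give (12) whenever $|i-j|\le n$.

If $|i-j|>n$, then $\langle w_i,w_j\rangle=0=\partial_j\phi(z)$, and the support of $w_j$ lies entirely before or entirely after that of $Wz$. For any $l$, we can choose a shift $v$ of $Wz$ and $l$ disjointly supported shifts of $w_j$, all on that same side of $v$. By Bessel's inequality, one of them has inner product with $Bv$ of modulus at most $4/\sqrt l$. Spreading gives $|\langle BWz,w_j\rangle|\le\varepsilon+4/\sqrt l$. Let $l\to\infty$. ∎

The projection method associated with (1) is as follows.

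ALGORITHM 3.1. Given a closed convex set $K$, a step $t>0$, and $x_0$ with $f(x_0)\in K$, define
$$f(x_{n+1})=P_K\big[f(x_n)-t(Sx_n-Tx_n)\big].$$

THEOREM 3.1. *Let $H$ be an infinite-dimensional real Hilbert space, and let $f,S,T$ be Lipschitz operators as in Definition 2.1. Suppose that $A=(T-S)f^{-1}$ is strongly monotone, as it is under (2). Then the following are equivalent.*

(a) *Problem (1) is approximately solvable on every bounded closed convex set.*

(b) *Problem (1) is solvable on every finite set.*

(c) *The operator $A$ is integrable.*

(d) *For every bounded closed convex $K$, every $t>0$, and every starting point, Algorithm 3.1 satisfies $\sum_n\operatorname{gap}_K(x_n)^2<\infty$.*

*If integrability fails at $\bar y$, then every neighborhood of $\bar y$ contains a bounded closed convex set with nonempty interior on which (1) is not approximately solvable.*

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, approximate solvability on all bounded closed convex sets implies approximate solvability on all bounded sets.*

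COROLLARY 3.2. *Under the same hypotheses, consider (1) with $Sx$ replaced by $Sx-b$, where $b\in H$. The following are equivalent.*

(i) *For every bounded closed convex $K$, the problem is solvable for a dense set of $b$.*

(ii) *For every such $K$ and every $b$, it is approximately solvable.*

(iii) *The operator $A$ is the gradient of a convex function.*

Thus, within this class, the dense solvability that Edelstein's theorem [3] gives for $A=I$ extends precisely to gradients.

*Remark 3.1.* Integrability is strictly weaker than (iii). For a unit vector $e$, let $Ay=(1+\langle y,e\rangle/(4\|y\|))y$ and $A0=0$. Then $A-I$ is $\frac12$-Lipschitz, and $A'(y)$ is not symmetric unless $y$ is parallel to $e$. Yet (b) holds, since an element of $K$ of largest norm gives a solution.

*Remark 3.2.* Exact solvability cannot replace approximate solvability in (a). In $L^2(0,1)$, with variable $\tau$, take $A=I$ and $K=\{(1-\tau)/2+\sqrt\tau\,u:\|u\|\le1\}$. A solution would satisfy $(\lambda-\tau)u=\sqrt\tau(1-\tau)/2$ with $\lambda\ge0$ and $\lambda(1-\|u\|)=0$. For $\lambda<1$ this gives $u\notin L^2$, and for $\lambda\ge1$ it gives $\|u\|\le1/2$. Both are impossible.

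*Remark 3.3.* In finite dimensions (a) always holds [6], so infinite dimension is needed. The theorem also fails at $c=k$. Take $f=I$, $S=J-I$, and $T=-I$, with $J\ne0$ bounded and skew-adjoint. Then (a) holds by monotonicity, while (b) fails on $\{\pm u,\pm v\}$ whenever $\langle Ju,v\rangle\ne0$.

*Proof of Theorem 3.1.* The implication (d) ⇒ (a) is immediate.

(c) ⇒ (d). Put $y_n=f(x_n)$, so that $y_{n+1}=P_K(y_n+tAy_n)$. The variational characterization of the projection gives
$$t\langle Ay_n,y_{n+1}-y_n\rangle\ge\|y_{n+1}-y_n\|^2,$$
$$\operatorname{gap}_K(x_n)\le\big(t^{-1}\operatorname{diam}K+\|Ay_n\|\big)\|y_{n+1}-y_n\|.$$
Since $K$ is bounded, Lemma 3.2 yields (d).

(c) ⇒ (b). A finite set without a solution contains a cycle $y_0,\dots,y_n=y_0$ with $\langle Ay_i,y_{i+1}-y_i\rangle>0$ for all $i$. Traversing it repeatedly contradicts Lemma 3.2.

(b) ⇒ (c). Suppose $D=D_F(\bar y)$ violates Definition 2.3. A fine polygon $v_0,\dots,v_n=v_0$ inscribed in the unit circle of $F$, suitably oriented, has $\sigma:=\sum\langle Dv_i,v_{i+1}-v_i\rangle>0$. Choose $\tau_0,\dots,\tau_n=\tau_0$ with
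$$\tau_{i+1}-\tau_i+\langle Dv_i,v_{i+1}-v_i\rangle=\sigma/n,$$
and put $y_i=\bar y+\rho v_i+\rho^2\tau_iA\bar y/\|A\bar y\|^2$. As $\rho\to0$, we have $\langle Ay_i,y_{i+1}-y_i\rangle=\rho^2(\sigma/n+o(1))$. So (b) fails on $\{y_i\}$ for small $\rho$.

(a) ⇒ (c), and the last assertion. Suppose integrability fails at $\bar y$, and take $u_1,u_2,\omega_0,E_0$ as before Lemma 3.5. Apply Lemma 3.4 with $\lambda_0=\mu\omega_0/2$ to obtain $X,\Theta,\delta$. Fix $R\ge2$ and $M_0$ such that, on $X$,
$$\mu^{-1/2}(|p|+|\xi|+|\zeta|)\le R,\qquad\tfrac12\|\mathbf x\|^2+|\Theta(\mathbf x)|\le M_0.$$
Let $\varepsilon>0$ be small. Take $n$ from Lemma 3.6, and put $l=\lceil\varepsilon^{-2}\rceil$ and $N=(l+2)n$. Lemma 3.5 gives $y_1,\rho,L,B$, and Lemma 3.6 then gives $(w_i),W,\phi$. The constants in the terms $O(\varepsilon)$ below depend only on $R$, $M_0$, and $\|A\bar y\|$.

We first put $L$ in a normal form. Write $L_{ij}=\langle Lu_i,u_j\rangle$. Let $v_1$ and $v_2$ be the positive multiples of $u_2-(L_{12}/L_{11})u_1$ and $u_1$, respectively, with $\langle Lv_i,v_i\rangle=1$. Since $\|u_2-(L_{12}/L_{11})u_1\|\le2/\mu$, we get
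$$\langle Lv_2,v_1\rangle=0,\qquad\langle Lv_1,v_2\rangle=-\lambda\quad\text{with }\lambda\ge\lambda_0.$$
Since $\dim E_0=5$, there is $v_3\in E_0$ with $\langle Lv_3,v_3\rangle=1$ and $\langle Lv_3,v_i\rangle=\langle Lv_i,v_3\rangle=0$ for $i=1,2$. All three vectors have norm at most $\mu^{-1/2}$. Define
$$V\mathbf x=pv_1+\xi v_2+\zeta v_3+Wz,\qquad\Phi(\mathbf x)=\tfrac12(p^2+\xi^2+\zeta^2)+\phi(z).$$
On $X$ we have $V\mathbf x\perp A\bar y$ and $\|V\mathbf x\|\le R+2$.

For $z\in\Delta$, the vector $Wz$ lies within $2/\sqrt l\le2\varepsilon$ of an average of $l$ of the vectors $0,w_1,w_2,\dots$. This is Maurey's argument: sample independently with the weights defining $Wz$, and compute the variance. Hence (9) holds with error $O(\varepsilon)$ for $v=Wz$ and $v'\in\{0,w_1,w_2,\dots\}$. By taking convex combinations, it holds for all $v'\in W\Delta$. Thus, for $\mathbf x,\mathbf x'\in X$,
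$$\begin{aligned}
\langle BV\mathbf x,V(\mathbf x'-\mathbf x)\rangle={}&p(p'-p)+\xi(\xi'-\xi)+\zeta(\zeta'-\zeta)+\lambda p(\xi-\xi')\\
&+\langle BWz,W(z'-z)\rangle+O(\varepsilon).
\end{aligned}$$
The vector $z'-z$ has $\ell^1$-norm at most $2$. If $z'\in\Lambda$, then (12) and the convexity of $\phi$ give
$$\begin{aligned}
\langle BWz,W(z'-z)\rangle&\ge\langle BWz',W(z'-z)\rangle-\|W(z'-z)\|^2\\
&\ge\phi(z')-\phi(z)-\|z'-z\|^2-14\varepsilon.
\end{aligned}$$
The resulting bound is trivial when $z'=z$. Therefore, whenever $z'\in\Lambda\cup\{z\}$,
$$\langle BV\mathbf x,V(\mathbf x'-\mathbf x)\rangle\ge\Phi(\mathbf x')-\Phi(\mathbf x)-\|\mathbf x'-\mathbf x\|^2+\lambda p(\xi-\xi')-O(\varepsilon).\tag{14}$$

The function $\psi=\Phi+\Theta$ is convex on $X$, and $|\psi|\le M_0$. Put $a=Ay_1$, which is within $\varepsilon$ of $A\bar y\ne0$, and define the affine map
$$Y(\mathbf x,\tau)=y_1+\rho\Big[V\mathbf x-\big(\langle a,V\mathbf x\rangle+\rho\tau\big)\frac a{\|a\|^2}\Big].$$
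For $\mathbf x\in X$ and $|\tau|\le M_0$, the bracket equals $V\mathbf x+O(\varepsilon)$. Also $\langle a,Y(\mathbf x,\tau)-y_1\rangle=-\rho^2\tau$. The set
$$K_0=\{Y(\mathbf x,\tau):\mathbf x\in X,\ \psi(\mathbf x)\le\tau\le M_0\}$$
is nonempty and convex, and lies within $O(\varepsilon)$ of $\bar y$.

Given $y=Y(\mathbf x,\tau)\in K_0$, take $\mathbf x'$ from Lemma 3.4 and put $y'=Y(\mathbf x',\psi(\mathbf x'))\in K_0$. By (14) and (7),
$$\begin{aligned}
\rho^{-2}\langle Ay,y'-y\rangle&=\tau-\psi(\mathbf x')+\langle BV\mathbf x,V(\mathbf x'-\mathbf x)\rangle+O(\varepsilon)\\
&\ge\Theta(\mathbf x)-\Theta(\mathbf x')-\|\mathbf x-\mathbf x'\|^2+\lambda p(\xi-\xi')-O(\varepsilon)\\
&\ge\delta-O(\varepsilon).
\end{aligned}$$
The number $\delta$ was fixed before $\varepsilon$. So for small $\varepsilon$ the gap is at least $\rho^2\delta/2$ throughout $K_0$. Since $A$ is Lipschitz and $K_0$ is bounded, the gap is at least $\rho^2\delta/4$ throughout $K=\{y:\operatorname{dist}(y,K_0)\le\varepsilon_1\}$ when $\varepsilon_1>0$ is small enough. This set is bounded, closed, and convex, has nonempty interior, and can be placed in any neighborhood of $\bar y$. ∎

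*Proof of Corollary 3.1.* If the gap exceeded some $\delta>0$ throughout a bounded set, that set would contain an infinite sequence with $\langle Ay_i,y_{i+1}-y_i\rangle\ge\delta$. This contradicts Theorem 3.1 and Lemma 3.2. ∎

*Proof of Corollary 3.2.* The modified problem has the operator $A+b$. Changing $b$ to $b'$ changes the gap by at most $\|b-b'\|\operatorname{diam}K$, so (i) implies (ii).

Assume (ii), and suppose $D_F(y)$ exists for a plane $F$. Choose $b$ so that $Ay+b$ is nonzero and orthogonal to $F$. Theorem 3.1, applied to $A+b$, shows that $D_F(y)$ is symmetric. By Green's theorem, the circulation of $A$ around every triangle vanishes. Hence $A$ is the gradient of $\varphi(y)=\int_0^1\langle A(sy),y\rangle\,ds$, which is convex because $A$ is monotone.

Assume (iii), with $A=\nabla\varphi$. Stegall's principle [16] states, in particular, that for a bounded continuous function $\varphi$ on a bounded closed convex subset $K$ of a Hilbert space, $\varphi+\langle b,\cdot\rangle$ attains its maximum on $K$ for a dense set of $b$. At a maximizer $y$ we have $\langle Ay+b,v-y\rangle\le0$ for all $v\in K$. Thus $f^{-1}(y)$ is a solution, and (i) holds. ∎
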